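# Efficiency analysis of double perturbations of inconsistent pairwise comparison matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weight vector is efficient if its ratios cannot be brought closer to one element of a pairwise comparison matrix without moving away from another. Ábele-Nagy, Bozóki and Rebák proved that the principal right eigenvector stays efficient whenever two comparisons of a consistent matrix are changed. We show that no other matrix of order $n\ge4$ has this property. We also determine how large the two changes must be for the most resistant matrices, when $n$ is fixed and the largest logarithmic triad inconsistency $\tau$ tends to zero. The required factor tends to $1$ for $n=4$ and is asymptotic to $\tau^{-2}$ for $n=5,6$. It has order $\tau^{-3}$ for $n=7,8$ and is asymptotic to $27(n-3)^2/(n\tau)^3$ for $n\ge9$. In contrast, for $n\ge5$ an open set of inconsistent matrices keeps an efficient eigenvector under arbitrary changes of any number of pairwise disjoint comparisons.

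## 1 Introduction

The weights of criteria or alternatives in a decision problem are often derived from estimates of their ratios. These estimates form a pairwise comparison matrix (PCM), a positive matrix $\mathbf A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. It is consistent if $a_{ij}a_{jk}a_{ki}=1$ for every triad $(i,j,k)$. The eigenvector method [13] uses the principal right eigenvector of $\mathbf A$ as the weight vector. The principal eigenvalue is at least the order $n$, with equality only in the consistent case.

The eigenvector is not always efficient, that is, Pareto optimal [3], and this can happen arbitrarily close to consistency [4]. It is efficient if one comparison of a consistent matrix is changed [1]. Ábele-Nagy, Bozóki and Rebák [2] proved the same for two comparisons. Later work considered larger perturbations of a consistent matrix. Fernandes and Furtado [7] and Fernandes and Palheira [8] studied triple perturbations, and Furtado and Johnson [9] studied perturbed blocks. See [5] for a recent survey.

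Here we keep the two changes of [2] and vary the matrix to which they are applied. Judgments are seldom exactly consistent, so one would like the theorem to hold for at least some inconsistent starting matrices. We prove that for $n\ge4$ it holds for none, and we find how strongly a nearly consistent matrix can resist.

The closest earlier result is due to Furtado and Johnson [10, Section 5]. They proved that a PCM can be bordered by one row and column so that the eigenvector becomes inefficient if and only if the PCM is inconsistent. Their construction chooses a whole row, which amounts to $n-2$ changes after rescaling. Thus it gives our Theorem 3 for $n=4$. We reduce the number of changes to two for every $n$, and this is optimal for $n\ge5$. Fernandes [6] considers the opposite task of making a fixed vector efficient by changing one comparison. In the present paper the eigenvector is always recomputed after the change.

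Section 2 contains the definitions and an example. Section 3 states the results and outlines their proofs, and Section 4 concludes. The complete proofs are in the Appendix.

## 2 Efficiency and double perturbations

The indices $1,\dots,n$ are called *items*. *Changing the comparison* $\{i,j\}$ means multiplying $a_{ij}$ by a positive factor and $a_{ji}$ by its reciprocal.

**Definition 1.** A positive vector $\mathbf w$ is *efficient* for $\mathbf A$ if there is no positive $\mathbf w'$ such that
$$|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|\quad\text{for all } i,j,$$
with at least one strict inequality.

**Theorem 1** ([3, Corollary 10]). *A positive vector $\mathbf w$ is efficient for $\mathbf A$ if and only if the digraph with arcs $i\to j$ whenever $i\ne j$ and $w_i/w_j\ge a_{ij}$ is strongly connected.*

**Theorem 2** ([1, 2]). *If a PCM differs from a consistent one in at most two comparisons, then its principal right eigenvector is efficient.*

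Throughout, $\mathbf A$ is the starting matrix and $\tilde{\mathbf A}$ is the changed one. The principal eigenvalue and eigenvector of $\tilde{\mathbf A}$ are $\lambda$ and $\mathbf w$. As in [10], we use the rescaled matrix with constant row sums:
$$b_{ij}=\tilde a_{ij}\frac{w_j}{w_i},\qquad b_{ji}=\frac1{b_{ij}},\qquad \sum_j b_{ij}=\lambda .$$
The arc $i\to j$ is present exactly when $b_{ij}\le1$. A nonempty proper set $S$ of items is *closed* if $b_{ij}>1$ for all $i\in S$, $j\notin S$. By Theorem 1, the eigenvector is inefficient if and only if there is a closed set.

**Example 1.** Let
$$
\mathbf A=\begin{pmatrix}1&2&2&1/2&1/2\\1/2&1&2&2&1/2\\1/2&1/2&1&2&2\\2&1/2&1/2&1&2\\2&2&1/2&1/2&1\end{pmatrix}.
$$
Its eigenvector is $(1,\dots,1)^T$, which is efficient because of the cycle $5\to4\to3\to2\to1\to5$. Change $a_{12}$ to $100$ and $a_{15}$ to $15$. Then $\lambda\approx10.19$ and $\mathbf w\approx(10,\,0.82,\,1.20,\,2.38,\,0.45)^T$. The last row of $[b_{ij}]$ is approximately $(1.50,\,3.66,\,1.35,\,2.68,\,1)$. So $\{5\}$ is closed and the new eigenvector is inefficient.

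Following [2], we distinguish two kinds of sets $H$ of changed comparisons.

- **Case 1:** $H$ consists of two comparisons with a common item.
- **Case 2:** the comparisons in $H$ are pairwise disjoint. We allow any number of them.

**Definition 2.** Let $\tau(\mathbf A)=\max_{i,j,k}\log(a_{ij}a_{jk}a_{ki})$. Let $\kappa(\mathbf A)$ be the infimum of those $K\ge1$ for which changing at most two comparisons, by factors in $[1/K,K]$, can give a PCM with an inefficient eigenvector. For $\tau>0$ put
$$\kappa_n(\tau)=\sup\{\kappa(\mathbf A):\ \mathbf A\text{ has order }n,\ \tau(\mathbf A)=\tau\}.$$

The number $1-e^{-\tau(\mathbf A)}$ is Koczkodaj's inconsistency index [12]. Efficiency of the eigenvector, $\tau(\mathbf A)$ and $\kappa(\mathbf A)$ are invariant under relabelling and under positive diagonal similarity. Theorem 2 says that $\kappa(\mathbf A)=\infty$ if $\mathbf A$ is consistent.

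For an antisymmetric matrix $\mathbf X$, we write $\exp(\mathbf X)$ for the PCM $[e^{x_{ij}}]$.

## 3 Main results: only consistent PCMs withstand every double perturbation

**Theorem 3.** *A PCM of order $n\ge4$ is consistent if and only if every PCM that differs from it in at most two comparisons has an efficient principal right eigenvector.*

*More precisely, if deleting row and column $l$ leaves an inconsistent matrix, then the eigenvector can be made inefficient by changing two comparisons of item $l$.*

*Outline of the proof.* Let $l=1$. We make $\tilde a_{12}$ very large and adjust $\tilde a_{13}$ so that $b_{31}$ takes a prescribed value above $1$ (Lemma 1b). Then $b_{3j}>1$ for all $j\ge4$, so $\{3\}$ is closed once $b_{32}>1$. In the limit this becomes a single inequality between elements of $\mathbf A$. If it fails for every choice of the items $2$ and $3$, the submatrix is consistent. ∎

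One change makes a consistent matrix inconsistent, so we obtain the following.

**Corollary 1.** *For $n\ge4$, at most three changes make the eigenvector of any PCM inefficient. Three are needed exactly for the consistent PCMs.*

The next theorem gives the size of the two changes.

**Theorem 4.** *Let $n\ge4$ be fixed and let $\tau\to0$. Then $\kappa_n(\tau)$ behaves as follows.*

| Order | $\kappa_n(\tau)$ |
|---|---|
| $n=4$ | between $1$ and $e^{4\tau/3}$ |
| $n=5,6$ | $(1+o(1))\,\tau^{-2}$ |
| $n=7,8$ | between $(1-o(1))\dfrac{(n-3)^2}{(n-4)^3}\,\tau^{-3}$ and $(1+o(1))\dfrac{27(n-3)^2}{n^3}\,\tau^{-3}$ |
| $n\ge9$ | $(1+o(1))\dfrac{27(n-3)^2}{n^3}\,\tau^{-3}$ |

*Outline of the proof.* The construction for Theorem 3 has cubic cost (Lemma 1c). A second construction has quadratic cost, but needs a particular pattern of triads, called a split (Lemma 1d). For $n=5,6$ this pattern is unavoidable (Lemma 1e).

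For the lower bounds we examine all possible pairs of changes to suitable matrices $\exp(\tau\mathbf X)$. Bounded changes and disjoint changes leave the eigenvector efficient (Lemmas 2b and 2c). Any other way to reach inefficiency has cubic cost, or has at least quadratic cost and requires a weak form of a split (Lemma 2d). From $n=7$ on, there are matrices without weak splits (Lemmas 3b and 3c). ∎

The two cases of [2] thus behave differently. Case 1 extends to no inconsistent matrix of order $n\ge4$. For $n\ge5$, Case 2 extends to nearly consistent matrices in almost every direction.

**Theorem 5.** *Let $n\ge5$. For every antisymmetric $\mathbf X$ outside a finite union of proper linear subspaces, there is an $\varepsilon>0$ with the following property. Let $0<\tau<\varepsilon$, and let $\mathbf X'$ be antisymmetric with $\|\mathbf X'-\mathbf X\|<\varepsilon$. Then the principal right eigenvector is efficient for every PCM obtained from $\exp(\tau\mathbf X')$ by changing pairwise disjoint comparisons, whatever their number and their factors.*

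*Proof.* Take the subspaces from Lemma 3a. If no $\varepsilon$ works, there is a sequence of counterexamples with $\tau\to0$, $\mathbf X'\to\mathbf X$ and a fixed set $H$. Along a subsequence, $\lambda$ is bounded or tends to infinity. This contradicts Lemma 2b or Lemma 2c, respectively. ∎

In particular, for $n\ge5$ there is an open set of inconsistent matrices for which one change is not enough in Theorem 3. Theorem 5 fails for $n=4$ (Remark 1 in the Appendix).

## 4 Conclusions

For $n\ge4$, the conclusion of the double perturbation theorem of [2] characterizes consistency. A nearly consistent matrix can nevertheless resist two changes by very large factors. The best possible resistance is quadratic in $1/\tau$ for five or six items and cubic for seven or more. The changed elements were allowed to be arbitrary positive numbers, and they need not lie on Saaty's scale.

The leading constant in Theorem 4 remains open for $n=7,8$. It would also be interesting to describe all PCMs whose eigenvector stays efficient under every single change.

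## Appendix

The order $n$ is fixed. Asymptotic statements refer to sequences of matrices, and inequalities are meant from some term on. We pass to subsequences to keep finite data constant, such as $H$ or a closed set. In Case 1 we take $H=\{\{1,2\},\{1,3\}\}$ and write $U=\{4,\dots,n\}$.

For an antisymmetric $\mathbf X$ put $t_{ijk}=x_{ij}+x_{jk}+x_{ki}$. This is invariant under cyclic shifts of the indices and changes sign under a transposition. For all $i,j,k,r$,
$$t_{ijr}+t_{jkr}+t_{kir}=t_{ijk}.\tag{1}$$
We call $\mathbf X$ *normalized* if $\max t_{ijk}=1$. A triad with $t_{ijk}=1$ is then called *maximal*.

**Definition 3.** Let $\mathbf X$ be normalized. Choose distinct items $l,p$, a partition of the other items into nonempty sets $S,T$, and an item $k\in T$. These data form

- a *split* if $t_{lik}=1$ and $t_{lij}>0$ for all $i\in S$, $j\in T$;
- a *weak split* if, for all $i\in S$, $j\in T$, we have $t_{lik}>0$, $t_{lij}\ge0$, and $t_{ijr}>0$ for some $r$.

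### The constructions

The first group of lemmas proves Theorem 3 and the upper bounds of Theorem 4.

**Lemma 1a** (Case 1). *Let*
$$Q=\frac{\sum_{j\in U}a_{32}a_{2j}w_j}{\sum_{j\in U}a_{3j}w_j}.$$
*Then $b_{32}>1$ if and only if*
$$(Q-1)(\lambda-2-b_{31})>b_{31}-b_{21}.\tag{2}$$

*Proof.* We have $b_{32}\sum_{j\in U}b_{2j}=Q\sum_{j\in U}b_{3j}$. By the sums of rows 2 and 3, this reads
$$b_{32}(\lambda-1-b_{21})-1=Q(\lambda-1-b_{31}-b_{32}).$$
Rearranging gives
$$(b_{32}-1)(\lambda-1-b_{21}+Q)=(Q-1)(\lambda-2-b_{31})-(b_{31}-b_{21}).$$
The second factor on the left is positive. ∎

Note that $Q$ is the mean of the triad products $a_{32}a_{2j}a_{j3}$, $j\in U$, with weights $a_{3j}w_j$.

**Lemma 1b** (Case 1). *Let $n\ge4$, fix $\beta>1$, and let $\mathbf A$ range over a compact set of PCMs. For every sufficiently large $\lambda$, the comparisons $\{1,2\}$ and $\{1,3\}$ can be changed so that $\lambda$ is the principal eigenvalue, $b_{31}=\beta$, $1/b_{21}=\lambda-O(1)$, and*
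$$w_1=\lambda,\qquad w_j=a_{j1}+O(1/\lambda)\ \ (j\in U),\qquad \lambda w_i=\sum_{j\in U}a_{ij}a_{j1}+O(1/\lambda)\ \ (i=2,3).$$
*For large $\lambda$, the set $\{3\}$ is closed whenever (2) holds.*

*Proof.* For $0<\alpha\le1$, let $\mathbf C$ be the sum of $\operatorname{diag}(\alpha,\beta,0,\dots,0)$ and the submatrix of $\mathbf A$ on the items $2,\dots,n$. Put $\mathbf c=(0,0,a_{41},\dots,a_{n1})^T$, $w_1=\lambda$, and
$$(w_2,\dots,w_n)^T=(\mathbf I-\mathbf C/\lambda)^{-1}\mathbf c=\mathbf c+\mathbf C\mathbf c/\lambda+O(\lambda^{-2}).$$
By the Neumann series, this vector is positive and continuous in $\alpha$, and the estimate is uniform. Set $\tilde a_{21}=\alpha w_2/\lambda$ and $\tilde a_{31}=\beta w_3/\lambda$. Then rows $2,\dots,n$ of $\tilde{\mathbf A}\mathbf w=\lambda\mathbf w$ hold, with $b_{21}=\alpha$ and $b_{31}=\beta$. Row 1 requires
$$\lambda=1+\frac1\alpha+\frac1\beta+\frac1\lambda\sum_{j\in U}a_{1j}w_j .$$
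The right side is bounded at $\alpha=1$ and tends to infinity as $\alpha\to0$. So there is a solution, and it has $1/\alpha=\lambda-O(1)$. A positive eigenvector is the principal one.

Finally, $b_{31}>1$, and $b_{3j}=a_{3j}w_j/w_3\to\infty$ for $j\in U$. Lemma 1a gives the last assertion. ∎

**Proof of Theorem 3.** The consistent case is Theorem 2. If $\mathbf A$ is inconsistent, some item lies outside an inconsistent triad, since $n\ge4$. So it suffices to prove the second assertion, with $l=1$.

For $i\ge2$ let $v_i=\sum_{j\ge2}a_{ij}a_{j1}$. The submatrix on $2,\dots,n$ is inconsistent, so $a_{ik}\ne v_i/v_k$ for some $i,k\ge2$. By reciprocity and relabelling we may assume $a_{32}v_2>v_3$. The terms $j=2,3$ cancel in this inequality, leaving
$$\sum_{j\in U}a_{32}a_{2j}a_{j1}>\sum_{j\in U}a_{3j}a_{j1}.$$
Apply Lemma 1b with $\beta=2$ and let $\lambda\to\infty$. Then $Q$ tends to a limit greater than $1$. Hence (2) holds for large $\lambda$, and $\{3\}$ is closed. ∎

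In the next two lemmas $\mathbf A=\exp(\tau\mathbf X_\tau)$, where $\tau\to0$ and $\mathbf X_\tau$ tends to a normalized $\mathbf X$. The numbers $t_{ijk}$ belong to $\mathbf X$.

**Lemma 1c** (Case 1). *If $\sigma=\sum_{j\in U}t_{32j}>0$, then $\kappa(\mathbf A)\le(1+o(1))(n-3)^2/(\sigma\tau)^3$.*

*Proof.* Apply Lemma 1b with $\lambda=\beta^2(n-3)/(\sigma\tau)$. Since $a_{3j}w_j\to1$ for $j\in U$, we have $Q-1\sim\sigma\tau/(n-3)$. The two sides of (2) tend to $\beta^2$ and $\beta$, so $\{3\}$ is closed. The new elements satisfy
$$\tilde a_{12}=\frac{\lambda}{b_{21}w_2}\sim\frac{\lambda^3}{n-3},\qquad \tilde a_{13}=\frac{\lambda}{\beta w_3}\sim\frac{\lambda^2}{\beta(n-3)},$$
while the old ones tend to $1$. Let $\beta\downarrow1$. ∎

**Lemma 1d** (Case 1). *If $\mathbf X$ has a split, then $\kappa(\mathbf A)\le(1+o(1))\tau^{-2}$.*

*Proof.* Label the split so that $p=1$, $k=2$ and $l=3$. Then $S\subseteq U$. Fix $\theta>1$ and put $\lambda=\theta^2/\tau$, $w_1=\theta$, $w_3=\lambda$ and $I=U\cup\{2\}$. For $0<\alpha\le1$ solve
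$$\lambda w_j=a_{j3}\lambda+a_{j1}\theta+\sum_{r\in I}a_{jr}w_r\quad(j\in U),\qquad \lambda w_2=a_{23}\lambda+\alpha w_2+\sum_{r\in I}a_{2r}w_r .$$
By the Neumann series, the solution is positive and continuous in $\alpha$. Moreover, $w_r\to1$ for $r\in I$, uniformly in $\alpha$. Choose the two new comparisons so that
$$b_{21}=\alpha,\qquad b_{31}=\lambda-1-\frac1\lambda\sum_{r\in I}a_{3r}w_r .$$
Rows $2,\dots,n$ of the eigenvector equation now hold. Row 1 requires
$$\lambda=1+\frac1\alpha+\frac1{b_{31}}+\frac1\theta\sum_{j\in U}a_{1j}w_j.$$
As in Lemma 1b, this has a solution with $1/\alpha\sim\lambda$.

Let $i\in S$. Then $b_{i1}\to\theta>1$ and $b_{i3}\to\infty$. For $j\in T\setminus\{2\}$,
$$\lambda(a_{ij}w_j-w_i)=\sum_r(a_{ij}a_{jr}-a_{ir})w_r\to\theta^2t_{3ij}>0,$$
because all terms except $r=3$ are $O(\tau)$. Similarly,
$$\lambda(a_{i2}w_2-w_i)=\sum_{r\ne1}(a_{i2}a_{2r}-a_{ir})w_r+\alpha a_{i2}w_2-a_{i1}\theta\to\theta^2-\theta>0 .$$
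Thus $S$ is closed. The new elements are $\tilde a_{31}=b_{31}\lambda/\theta\sim\theta^3\tau^{-2}$ and $\tilde a_{12}=\theta/(\alpha w_2)\sim\theta^3\tau^{-1}$. Let $\theta\downarrow1$. ∎

**Lemma 1e.** *Let $n\ge5$ and let $\mathbf X$ be normalized. Either $\mathbf X$ has a split, or $n\ge7$ and the items can be labelled so that $\sum_{j\in U}t_{32j}\ge n/3$.*

*Proof.* Suppose that there is no split. Let $(a,b,c)$ be any maximal triad. Call $(a,b)$, $(b,c)$, $(c,a)$ its *sides*, and call the other $n-3$ items *outer*. If $t_{abj}>0$ for at least $n-4$ outer items $j$, there is a split with $l=a$, $S=\{b\}$ and $k=c$. Hence each side has a positive triad with at most $n-5$ outer items. By (1), each outer item has a positive triad with some side. This excludes $n=5$.

Let $n=6$. Then sides and outer items are matched bijectively by positive triads. By (1) and $t\le1$, the three matched triads equal $1$ and the other six vanish. This holds for every maximal triad.

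Name the outer items so that $t_{bca'}=t_{cab'}=t_{abc'}=1$. If $t_{ab'c'}>0$, then $l=a$, $p=a'$, $S=\{b,b'\}$, $T=\{c,c'\}$, $k=c$ is a split. So $t_{ab'c'}\le0$. We apply the matching property twice.

- For the side $(c',a)$ of the maximal triad $(a,b,c')$, we have $t_{c'ac}=0$ and $t_{c'ab'}\le0$. Hence $t_{c'aa'}=1$.
- For the side $(a,b')$ of the maximal triad $(a,b',c)$, we have $t_{ab'b}=0$ and $t_{ab'c'}\le0$. Hence $t_{ab'a'}=1$.

Now (1) gives $t_{b'a'c'}=t_{ab'a'}+t_{c'aa'}-t_{ab'c'}\ge2$, a contradiction.

Let $n\ge7$. Summing (1) over all $r$ shows that some side, say $(a,b)$, has $\sum_rt_{abr}\ge n/3$. Some outer item $j$ has $t_{abj}\le0$. Relabel $(a,b,j)$ as $(3,2,1)$. ∎

**Proof of the upper bounds in Theorem 4.** Let $n\ge5$, and take any sequence of PCMs with $\tau=\tau(\mathbf A)>0$ tending to $0$. A diagonal similarity makes the first row all ones, and then $|\log a_{ij}|\le\tau$. Along a subsequence, $\mathbf A=\exp(\tau\mathbf X_\tau)$ with $\mathbf X_\tau$ tending to a normalized matrix. Lemmas 1c–1e give the stated bounds.

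Let $n=4$. After relabelling and rescaling, $a_{12}=a_{23}=a_{31}=q=e^{\tau/3}$. Replace $a_{14}$ and $a_{24}$ by $a_{34}$. Since
$$a_{14}/a_{34}=a_{31}a_{14}a_{43}/q,\qquad a_{34}/a_{24}=a_{23}a_{34}a_{42}/q,$$
both factors lie in $[e^{-4\tau/3},e^{4\tau/3}]$. The result is Bozóki's matrix [4], whose eigenvector is inefficient for every $q\ne1$. Indeed, symmetry gives $b_{41}=b_{42}=b_{43}=b$ and $1+3b=1+q+1/q+1/b$, which forces $b>1$. ∎

**Remark 1.** For $n=4$, two disjoint changes make the eigenvector of any inconsistent PCM inefficient. Rescale so that the last column is all ones. The products $a_{12}a_{23}$, $a_{23}a_{31}$, $a_{31}a_{12}$ cannot all be $1$, so assume $a_{12}a_{23}=q^2\ne1$. Rescale item 2 to get $a_{12}=a_{23}=q$. Changing $a_{31}$ to $q$ and $a_{24}$ to $1$ gives Bozóki's matrix again.

### Changes that preserve efficiency

In the second group of lemmas $n\ge5$, the set $H$ belongs to Case 1 or Case 2, and we normalize $\sum_iw_i=\lambda$. For an antisymmetric $\mathbf X$ with row sums $\rho_i$, define its *residual* by
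$$R(\mathbf X)_{ij}=\frac1n\sum_rt_{ijr}=x_{ij}-\frac{\rho_i-\rho_j}{n}.$$
The map $R$ is linear, and $R(\mathbf X)$ is antisymmetric with zero row sums.

**Definition 4.** The matrix $\mathbf X$ is *$H$-admissible* if, for every antisymmetric $\mathbf Y$ supported on $H$, the nonzero elements of $R(\mathbf X+\mathbf Y)$ form a connected graph on all $n$ items.

We need a version of efficiency with strict inequalities. In Case 1 the argument is that of [10, Theorem 25], with attention to strictness. Efficiency under disjoint perturbations of a consistent matrix was suggested in the conclusions of [2].

**Lemma 2a.** *Suppose that all elements of $\tilde{\mathbf A}$ outside $H$ are $1$, and some element in $H$ is not. Then the arcs $i\to j$ with $b_{ij}<1$ form a strongly connected digraph.*

*Proof.* The matrix is inconsistent, so $\lambda>n$. All arcs below are strict.

*Case 1.* For $j\ge2$ put $c_j=\tilde a_{j1}$. These numbers are not all equal, and $\lambda w_j=\lambda-w_1+c_jw_1$. Hence $w_j$ and $b_{j1}=c_jw_1/w_j$ are both strictly increasing in $c_j$.

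If $c_u$ is maximal, then $b_{uj}\le1$ for $j\ge2$, so $b_{u1}\ge\lambda-(n-1)>1$. Row 1 has an element greater than $1$, so $b_{v1}<1$ whenever $c_v$ is minimal. The cycles $1\to u\to v\to1$ and $1\to u\to j\to v\to1$, for $c_v<c_j<c_u$, cover all items.

*Case 2.* Discard from $H$ the comparisons equal to $1$. Write each remaining pair as $(q,q')$, with $\delta=\tilde a_{qq'}>1$. Then
$$\lambda w_q=\lambda+(\delta-1)w_{q'},\qquad \lambda w_{q'}=\lambda+(1/\delta-1)w_q .$$
So $w_q>1>w_{q'}$, while $w_j=1$ for unpaired items $j$. Also
$$\lambda(\delta w_{q'}-w_q)=(\delta-1)(\lambda-w_q-w_{q'})>0,$$
which gives the arc $q'\to q$. Fix one pair $(p,p')$. All items are covered by the cycles
$$p\to j\to p'\to p,\qquad p\to q'\to q\to p'\to p,\tag{3}$$
where $j$ is unpaired and $(q,q')$ is any other pair. ∎

**Lemma 2b.** *Let $\tau\to0$ and $\mathbf X_\tau\to\mathbf X$, where $\mathbf X$ is $H$-admissible. Suppose that $\tilde{\mathbf A}$ agrees with $\exp(\tau\mathbf X_\tau)$ outside $H$ and that $\lambda$ is bounded. Then the eigenvector is eventually efficient.*

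*Proof.* Suppose that a set $S$ is closed along a subsequence. Every $b_{ij}$ lies in $[1/\lambda,\lambda]$, and the comparisons outside $H$ form a connected graph. So the weight ratios and the elements of $\tilde{\mathbf A}$ are bounded, and we may assume that $\tilde{\mathbf A}$ converges. By Lemma 2a and continuity of the eigenvector, the limit is the all-ones matrix.

Thus $\tilde{\mathbf A}=\exp(\mathbf Z)$ with $\mathbf Z\to\mathbf 0$. We use the familiar first-order agreement of the eigenvector and the geometric mean (cf. [11]). The principal eigenpair is analytic in $\mathbf Z$, and expanding its equation gives
$$\lambda=n+O(\|\mathbf Z\|^2),\qquad w_i=1+\frac1n\sum_jz_{ij}+O(\|\mathbf Z\|^2).$$
Consequently,
$$\log b_{ij}=R(\mathbf Z)_{ij}+O(\|\mathbf Z\|^2).\tag{4}$$

By admissibility, $\mathbf X$ is not supported on $H$, so $\tau=O(\|\mathbf Z\|)$. We may therefore assume that $\mathbf Z/\|\mathbf Z\|\to\mathbf Z_0=c\mathbf X+\mathbf Y\ne\mathbf 0$, with $c\ge0$ and $\mathbf Y$ supported on $H$.

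We claim that $R=R(\mathbf Z_0)$ has connected support. For $c>0$ this is admissibility. Let $c=0$.

- In Case 1, the numbers $y_{j1}$, $j\ge2$, are not all equal. Since $R_{jk}=(y_{k1}-y_{j1})/n$ for $j,k\ge2$, these items are connected. Also $R_{j1}$ is not constant in $j\ge2$, so it is nonzero for some $j$.
- In Case 2, suppose $y_{12}\ne0$. Then $R_{12}=(1-2/n)y_{12}\ne0$, and $R_{j1}-R_{j2}=2y_{12}/n\ne0$ for every $j\ge3$.

This proves the claim. The elements $R_{ij}$ with $i\in S$, $j\notin S$ have sum zero and are not all zero. So one of them is negative. By (4), the corresponding $b_{ij}$ is eventually below $1$, a contradiction. ∎

**Lemma 2c** (Case 2). *If the elements of $\tilde{\mathbf A}$ outside $H$ tend to $1$ and $\lambda\to\infty$, then the eigenvector is eventually efficient.*

*Proof.* Unpaired items have $w_j\to1$. Orient each pair $(q,q')$ so that $b_{q'q}\le1$, which gives the arc $q'\to q$. Rows $q'$ and $q$ yield
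$$(\lambda-b_{q'q})w_{q'}=(1+o(1))(\lambda-w_q),\qquad \lambda w_q\ge(1-o(1))(\lambda-w_{q'}).$$
Hence $w_{q'}\le1+o(1)$ and $w_q\ge1-o(1)$.

The largest weight is at least $\lambda/n$, so it belongs to the first item of some pair $(p,p')$. For this pair, $w_p\to\infty$ and $w_{p'}\le1-1/n+o(1)$. All the cycles (3) are therefore present. ∎

For a normalized $\mathbf X$ define
$$h(\mathbf X)=\max_{i,k,l\ \text{distinct}}\ \sum_{j\ne l}t_{ikj}.$$
This is positive: sum (1) for a maximal triad over all $r$ except one outer item.

**Lemma 2d** (Case 1). *Let $\mathbf X$ be fixed and normalized, and let $\mathbf A=\exp(\tau\mathbf X)$ with $\tau\to0$. Suppose that $\lambda\to\infty$ and the eigenvector of $\tilde{\mathbf A}$ is inefficient. Put $K=\max_{i,j}\tilde a_{ij}/a_{ij}$. Along a subsequence, one of the following holds:*

1. *$K\ge(1-o(1))(n-3)^2/(h(\mathbf X)\tau)^3$;*
2. *$\mathbf X$ has a weak split and $K\ge(1-o(1))\tau^{-2}$.*

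*Proof.* We have $w_j\to1$ for $j\in U$. The largest weight is at least $\lambda/n$, so it belongs to item 1, 2 or 3. Row 2 gives $(\lambda-b_{21})w_2=(1+O(\tau))(\lambda-w_1)$. Hence
$$b_{21}\le1\ \Longrightarrow\ w_2=(1+o(1))(1-w_1/\lambda).\tag{5}$$

We also use the following observation. If all items except $v$ lie in one strong component, then $\{v\}$ is closed. Otherwise its complement would be closed, and row $v$ would have sum less than $n$.

**(a) The largest weight is $w_1$.** Row 1 gives $b_{12}+b_{13}=\lambda-O(1)$. By symmetry assume $b_{12}\ge b_{13}$, so that $b_{21}\to0$. By (5), $w_2\le1-1/n+o(1)$. We get the cycles $1\to j\to2\to1$ for $j\in U$, so $\{3\}$ is closed.

From $b_{34}>1$ we get $w_3=O(1)$, and hence $w_1\sim\lambda$. From $b_{13}<1$ we get $b_{12}\sim\lambda$. Since $b_{21},b_{23}<1$, row 2 gives $\sum_{j\in U}b_{2j}\sim\lambda$, that is, $w_2\sim(n-3)/\lambda$. Therefore
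$$\tilde a_{12}=b_{12}w_1/w_2\sim\lambda^3/(n-3).$$

As $b_{32}>1$, inequality (2) holds and $0<\lambda-2-b_{31}<\lambda$. Since $b_{31}>1$, it follows that $(Q-1)\lambda\ge1-o(1)$. On the other hand,
$$Q-1=\frac{\tau}{n-3}\Big(\sum_{j\in U}t_{32j}+o(1)\Big)\le\frac{\tau\,(h(\mathbf X)+o(1))}{n-3}.$$
So $\lambda\ge(1-o(1))(n-3)/(h(\mathbf X)\tau)$, which gives alternative 1.

**(b) The largest weight is $w_2$ or $w_3$.** By symmetry let it be $w_3$. Then $b_{31}=\lambda-O(1)$, and we have the arcs $1\to3$ and $3\to j$ for $j\in U$.

We first derive an estimate. Suppose that distinct items $i,k\notin\{1,3\}$ satisfy
$$b_{ik}>1,\qquad b_{i1}>1,\qquad b_{k1}\to0,\qquad b_{kr}=O(1)\ \ (r\ne1,3).\tag{6}$$
For $r\ne1$ the triad $(i,k,r)$ is unchanged, so
$$b_{ir}=e^{-\tau t_{ikr}}b_{ik}b_{kr}\ge(1-\tau t_{ikr})b_{kr}.$$
Summing over $r\ne1$ gives $b_{i1}-b_{k1}\le\tau\sum_{r\ne1}t_{ikr}b_{kr}$. Thus $1<b_{i1}\le\tau t_{3ik}b_{k3}+o(1)$. Since $t_{3ik}\le1$ and $b_{k3}\le\lambda$, we conclude that
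$$t_{3ik}>0,\qquad \tau\lambda\ge1-o(1),\qquad b_{i1}\le(1+o(1))\tau\lambda .\tag{7}$$

*Suppose that $b_{12}\le1$.* Row 1 gives $w_1\sim(n-3)/\lambda$. We get the cycles $3\to j\to1\to3$ for $j\in U$, so $\{2\}$ is closed. Then $w_2=O(1)$ and $w_3\sim\lambda$. Condition (6) holds for $i=2$ and every $k\in U$. By (7), the data $l=3$, $p=1$, $S=\{2\}$, $T=U$ form a weak split. Moreover,
$$\tilde a_{31}=b_{31}w_3/w_1\sim\frac{\lambda^3}{n-3}\ge\frac{1-o(1)}{(n-3)\tau^3}.$$
So alternative 2 holds.

*Suppose that $b_{12}>1$.* By (5), $w_2\le1+o(1)$, so we have the cycle $3\to2\to1\to3$. Every item can be reached from this cycle. Hence a closed set $S$ lies in $U$.

For $i\in S$, the inequalities $b_{i1},b_{i2}>1$ give $w_1\ge1-o(1)$ and $w_2\to1$. Row 1 then gives $b_{12}\sim\lambda$. So (6) holds for every $i\in S$ with $k=2$. By (7), $t_{3i2}>0$ and $w_1\le(1+o(1))\tau\lambda$. Thus $w_3\sim\lambda$, and
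$$\tilde a_{31}=b_{31}w_3/w_1\ge(1-o(1))\lambda/\tau\ge(1-o(1))\tau^{-2}.$$

Finally, for $i\in S$ and $j\in U\setminus S$,
$$0<\lambda(a_{ij}w_j-w_i)=\sum_ra_{ir}(e^{\tau t_{ijr}}-1)w_r=\tau\lambda\,(t_{3ij}+o(1)).$$
So some $t_{ijr}$ is positive, and $t_{3ij}\ge0$. The data $l=3$, $p=1$, $S$, $T=(U\setminus S)\cup\{2\}$, $k=2$ form a weak split, and alternative 2 holds. ∎

### The resistant matrices

The last group of lemmas supplies the matrices $\mathbf X$.

**Lemma 3a.** *Let $n\ge5$. Outside a finite union of proper linear subspaces, every antisymmetric $\mathbf X$ is $H$-admissible for all sets $H$ of Cases 1 and 2.*

*Proof.* Fix $H$ and a partition of the items into nonempty sets $S,T$. Let $L(\mathbf X)$ be the $S\times T$ block of $R(\mathbf X)$. Any block with total sum zero can be completed, by elements within $S$ and within $T$, to an antisymmetric matrix with zero row sums. Such a matrix is fixed by $R$. Hence
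$$\operatorname{rank}L\ge|S||T|-1\ge n-2>\lfloor n/2\rfloor\ge|H| .$$
The matrices $\mathbf X$ with $L(\mathbf X+\mathbf Y)=\mathbf 0$ for some $\mathbf Y$ supported on $H$ therefore form a proper subspace. Take the union over all $H$, $S$ and $T$. ∎

For explicit matrices we use a simpler test. Suppose that two items $i,j$ occur in no comparison of $H$, and that
$$R(\mathbf X)_{vi}\ne R(\mathbf X)_{vj}\quad\text{for every item }v.\tag{8}$$
Then $\mathbf X$ is $H$-admissible. Indeed, $R(\mathbf Y)_{vi}=R(\mathbf Y)_{vj}$ for every $\mathbf Y$ supported on $H$, so (8) also holds for $\mathbf X+\mathbf Y$. Taking $v=i$ joins $i$ to $j$, and every other item is joined to at least one of them.

**Lemma 3b.** *For $n=7,8$ there is a normalized $\mathbf X$ with $h(\mathbf X)\le n-4$ that has no weak split and is $H$-admissible whenever $|H|=2$.*

*Proof.* Give each item $i$ a residue $g(i)$ modulo $7$, using every residue. Let $d_{ij}\in\{-3,\dots,3\}$ represent $g(j)-g(i)$, and put $x_{ij}=d_{ij}/7$.

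If $d_{ij}=d\ge0$, then $t_{ijr}=1$ when $g(r)-g(i)\in\{4,\dots,3+d\}$ modulo $7$, and $t_{ijr}=0$ otherwise. The case $d<0$ is symmetric, with the opposite sign. Hence $\mathbf X$ is normalized, $h(\mathbf X)\le n-4$, and $R(\mathbf X)_{vi}$ is strictly increasing in $d_{vi}$. So (8) holds for any two items with different residues. At least three items are untouched by $H$, and two of them have different residues.

Suppose that there is a weak split. Delete $l$ and $p$, and list the remaining items cyclically by increasing residue. At most two residues have disappeared, so $0\le d_{ji}\le3$ whenever $i$ immediately follows $j$. For some such pair, $j\in T$ and $i\in S$. Then $t_{ijr}\le0$ for all $r$, a contradiction. ∎

**Lemma 3c.** *For $n\ge9$ and $0<\eta<1/6$ there is a normalized $\mathbf X$ with $h(\mathbf X)\le n/3+O(\eta)$ that has no weak split and is $H$-admissible whenever $|H|=2$.*

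*Proof.* Divide the items into classes $V_1,V_2,V_3$ of three items each and a class $N$ of $n-9$ items. Subscripts of $V$ are taken modulo $3$. Put $x_{ij}=0$ within each class, and for $g=1,2,3$ put
$$x_{uv}=\tfrac13\quad(u\in V_g,\ v\in V_{g+1}),\qquad x_{zv}=g\eta\quad(z\in N,\ v\in V_g).$$
Triads with two items in one class vanish. For $u\in V_g$ and $v\in V_{g+1}$,
$$t_{uvr}=1\quad(r\in V_{g+2}),\qquad t_{uvz}\in\{\tfrac13-\eta,\ \tfrac13+2\eta\}\quad(z\in N).$$
So $\mathbf X$ is normalized.

For such a pair $(u,v)$, all triads are nonnegative and their sum is $3+(n-9)/3+O(\eta)=n/3+O(\eta)$. For the reversed pair they are nonpositive. For a pair with exactly one item in $N$, the sums in the definition of $h$ are at most $1/3+O(\eta)$. This proves the bound on $h(\mathbf X)$.

The set $H$ touches at most four items. So there are untouched items $i\in V_g$ and $j\in V_{g'}$ with $g\ne g'$ in $\{1,2,3\}$. Their row sums are $-(n-9)g\eta$ and $-(n-9)g'\eta$. Hence
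$$R(\mathbf X)_{vi}-R(\mathbf X)_{vj}=x_{vi}-x_{vj}-\frac{n-9}{n}(g-g')\eta .$$
For $v\notin N$ this has absolute value at least $1/3-2\eta>0$. For $v\in N$ it equals $9(g-g')\eta/n\ne0$. Thus (8) holds.

Suppose that there is a weak split. If $u\in V_g$ and $v\in V_g\cup V_{g+1}$, then $t_{vur}\le0$ for all $r$. So we cannot have $v\in S$ and $u\in T$. Each $V_g$ contains an item other than $l$ and $p$. Going round the three classes, we see that $(V_1\cup V_2\cup V_3)\setminus\{l,p\}$ lies entirely in $S$ or entirely in $T$. The other set is contained in $N$; let $z$ be one of its items.

If $l\in N$, then $t_{lik}=0$ for $i\in S$, which is not allowed. If $l\in V_g$, choose $v\in V_{g+1}\setminus\{p\}$ and $v'\in V_{g-1}\setminus\{p\}$. Then $t_{lvz}>0>t_{lv'z}$. This contradicts the requirement $t_{lij}\ge0$ on $S\times T$, whichever set contains $z$. ∎

**Proof of the lower bounds in Theorem 4.** Choose a normalized $\mathbf X$ from Lemma 3a if $n=5,6$, from Lemma 3b if $n=7,8$, and from Lemma 3c if $n\ge9$. Put $\mathbf A=\exp(\tau\mathbf X)$, so that $\tau(\mathbf A)=\tau$.

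Take any sequence $\tau\to0$. For each term choose $\tilde{\mathbf A}$ with an inefficient eigenvector, obtained by at most two changes with largest factor $K\le(1+\tau)\kappa(\mathbf A)$. Along a subsequence, the changes lie in a fixed set $H$ with $|H|=2$. Lemma 2b shows that $\lambda\to\infty$, and Lemma 2c shows that $H$ belongs to Case 1. So Lemma 2d applies.

For $n=5,6$, both of its alternatives give $K\ge(1-o(1))\tau^{-2}$. For $n\ge7$ there is no weak split, so
$$\liminf_{\tau\to0}\tau^3\kappa_n(\tau)\ge\frac{(n-3)^2}{h(\mathbf X)^3}.$$
For $n=7,8$ we have $h(\mathbf X)\le n-4$. For $n\ge9$ we have $h(\mathbf X)\le n/3+O(\eta)$, and letting $\eta\to0$ gives the constant $27(n-3)^2/n^3$. ∎
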